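# Recognizing integral and half-integral lifted facets of the knapsack polytope in truly subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartvigsen and Zemel recognize the integral facets and valid inequalities lifted from a minimal cover of an $n$-variable knapsack in $O(n^2)$ time, without being given the cover. We lower the exponent and weaken the integrality assumption. In the same unit-cost model, integral and half-integral lifted facets and valid inequalities are recognized deterministically in $O(n^{2-\varepsilon})$ time, for an absolute constant $\varepsilon>0$. The algorithm combines a combinatorial facet criterion with recent algorithms for $(\min,+)$-convolution. If the lifting coefficients have any fixed common denominator and $k$ of them are not multiples of $1/2$, randomized time $\tilde O(n^{2-\varepsilon}+kn)$ suffices. Finally, for each fixed denominator $q\ge3$, a truly subquadratic facet test for all instances would yield a truly subquadratic singularity test for sparse $\{0,\pm1\}$ matrices.

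**Keywords.** Knapsack polytope, facets, lifting, half-integrality, $(\min,+)$-convolution, sparse matrices.

## 1. Introduction

Lifted cover inequalities are among the oldest cutting planes for 0-1 programming. Their structure was worked out in the 1970s [4,6], and they have been used in computation since [14]. It is therefore natural to ask how quickly one can decide whether such an inequality is valid, and whether it is a facet.

In general both questions are hard. Hartvigsen and Zemel [18] proved that validity is co-NP-complete. Chen and Zhu [11] confirmed their conjecture that facet recognition is $D^p$-complete, and gave an $n^{K+O(1)}$ algorithm for inequalities with $K$ distinct positive coefficients. Integral lifting coefficients make the problems tractable. Zemel [23] solved both in $O(ns)$ time for a given minimal cover of size $s$, and Hartvigsen and Zemel [18, Theorem 3.2] obtained $O(n^2)$ when the cover is unknown.

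This last theorem leaves room for improvement in two respects. Its running time is that of the classical dynamic program. Its facet test also rests on sequential lifting, which produces only integral coefficients, whereas the lifting procedures of Letchford and Souli [20] and Prasad et al. [21] can produce half-integral facets. Sufficient conditions for such facets are given in [21].

In this paper we address both points. We characterize the half-integral lifted facets by means of a graph, and we test the criterion by $(\min,+)$-convolutions without listing the edges. This gives a deterministic, truly subquadratic algorithm for the integral and half-integral cases. With randomization, the method extends to any fixed denominator, provided that at most $n^{1-\delta}$ coefficients fail to be multiples of $1/2$, for a fixed $\delta>0$. That proviso cannot be dropped without a truly subquadratic singularity test for sparse matrices.

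The saving in the exponent comes from the convolution algorithms of [1,10], and we make no claim of practical speed. For a given cover, the fast validity test follows directly from these algorithms and [9]. Our contribution lies in the facet tests and in locating their limit.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0-1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0,\tag{1}$$

where the data are integers, $0<a_j\le a_0$ and $\sum_ja_j>a_0$. We call $j$ an *item* and $a_j$ its *weight*. For any vector $w$ we write $w(X)=\sum_{j\in X}w_j$. A set $X$ is *feasible* if $a(X)\le a_0$, and is a *cover* otherwise. The letter $S$ denotes an inclusion-minimal cover, $s=|S|\ge2$, and $J=N\setminus S$.

The inequality to be tested is

$$\sum_{j\in N}b_jx_j\le b_0,\tag{2}$$

with rational $b_j\ge0$ and $b_0>0$. It is *lifted from $S$* if a positive multiple of it reads

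$$\sum_{j\in S}x_j+\sum_{j\in J}c_jx_j\le s-1.\tag{3}$$

We put $c_j=1$ for $j\in S$. A coefficient $c_j$ is *exceptional* if $2c_j$ is not an integer. For a fixed positive integer $q$, Table 1 defines the classes we need.

**Table 1**

| Name | Class |
|---|---|
| $L_q(S)$ | inequalities lifted from $S$ with every $qc_j$ an integer |
| $\mathrm{VL}_q(S)$, $\mathrm{FL}_q(S)$ | the valid inequalities and the facets in $L_q(S)$ |
| $\mathrm{VL}_q$, $\mathrm{FL}_q$ | the unions of these classes over all $S$ |

We consider two recognition problems:

- $V(q)$: Is (2) in $\mathrm{VL}_q$?
- $F(q)$: Is (2) in $\mathrm{FL}_q$?

Thus $V(1)$ and $F(1)$ are the problems $V2$ and $F2$ of [18], and $q=2$ is the half-integral case. Section 3 treats $V(q)$ for every $q$ and $F(q)$ for $q\le2$. Section 4 treats $F(q)$ for larger $q$, and Section 5 gives the hardness reductions.

As in [18], arithmetic operations and comparisons have unit cost, so our bounds do not depend on the size of the weights. The notation $\tilde O$ hides powers of $\log n$, and constants may depend on $q$. *Truly subquadratic* means $O(n^{2-\varepsilon})$ for some constant $\varepsilon>0$.

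The *convolution* of two sequences is $(f\oplus g)(v)=\min_u\{f(u)+g(v-u)\}$. Fix $\tau\ge1$ such that real sequences of length $m$ can be convolved deterministically in $O(m^\tau)$ time. We use two known results.

- One may take $\tau<2$. Alman and Vassilevska Williams [1] broke the quadratic barrier for this problem. For real data, the deterministic truly subcubic shortest path algorithm of Chan, Itakura, Ma and Yu [10] computes $(\min,+)$ matrix products, and a convolution reduces to $O(\sqrt m)$ such products of order $O(\sqrt m)$ [8].
- For at most $n$ items with positive integer sizes and positive real values, the optimal 0-1 knapsack values for all capacities $0,\dots,m$ can be found deterministically in $\tilde O(n+m^\tau)$ time, where $m=O(n)$. This is Chan's derandomization [9, Theorem A.1] of a reduction in [15].

Given nonnegative integer *profits* $p_j$ and a set $Z\subseteq N$, define

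$$f_Z(v)=\min\{a(X):X\subseteq Z,\ p(X)=v\},$$

with $\min\emptyset=\infty$.

**Lemma 2.1.** *For $m=O(n)$, the table $f_Z(0),\dots,f_Z(m)$ can be computed in $\tilde O(n+m^\tau)$ time.*

**Proof.** Discard the items of profit zero. Give item $j$ size $p_j$ and value $\Lambda p_j-a_j$, where $\Lambda=a(N)+1$. If $f_Z(v)$ is finite, the optimum for capacity $v$ is $\Lambda v-f_Z(v)>\Lambda(v-1)$. Otherwise it is at most $\Lambda(v-1)$. □

## 3. Recognizing integral and half-integral lifted inequalities

We begin by finding the cover. The candidates are those of algorithm B in [18]. That algorithm spends quadratic time on the integrality test, which we must avoid.

**Lemma 3.1.** *In $\tilde O(n)$ time one can either conclude that (2) is not in $\mathrm{VL}_q$, or find $S$ such that (2) is in $L_q(S)$. If (2) is in $\mathrm{VL}_q(S')$, the cover found gives no more exceptional coefficients than $S'$ does.*

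**Proof.** Reject if some $b_j>b_0$, since singletons are feasible. For each positive value $d$ among the $b_j$, let $N_d=\{j:b_j=d\}$ and $s_d=b_0/d+1$. Call $d$ a *candidate* if $s_d$ is an integer, $s_d\le|N_d|$, and the set $T_d$ of the $s_d$ lightest items of $N_d$ is a minimal cover. Sorting finds all candidates. There are $O(\sqrt n)$ of them, because their numbers $s_d$ are distinct and sum to at most $n$.

Suppose that (2) is valid and lifted from $S'\subseteq N_d$. Then $s_d=|S'|$. The set $T_d$ violates (2), so it is a cover. It is minimal, because $T_d$ without its lightest item weighs no more than $S'$ without its lightest item. Hence $d$ is a candidate, and it gives the same scaling as $S'$.

Let $D_j$ be the reduced denominator of $b_j/b_0$. The inequality is in $L_q(T_d)$ exactly when every $D_j$ divides $q(s_d-1)$. The coefficient $c_j$ is exceptional exactly when $D_j$ does not divide $2(s_d-1)$.

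Euclid's algorithm finds $D_j$, or shows that $D_j>qn$, in $O(\log n)$ steps. Accumulate the least common multiple of the $D_j$, and reject as soon as it exceeds $qn$. If we do not reject, the $D_j$ divide a number at most $qn$, so they take $O(\sqrt n)$ values. Grouping equal $D_j$, we test all candidates and count their exceptional coefficients in $O(n)$ time. Return a passing candidate with the least count, and reject if there is none. □

For the rest of this section and in Section 4, the inequality has the form (3). Doubling $q$ if necessary, we assume that $q$ is even, and we set

$$p_j=qc_j,\qquad t=q(s-1).$$

If some $p_j>t$, then (3) is invalid. Otherwise a minimal violating set has profit at most $2t$. So (3) is valid exactly when

$$f_N(v)>a_0\quad\text{for }t<v\le2t.\tag{4}$$

Assume from now on that (3) is valid. A *root* is a feasible set $R$ with $c(R)=s-1$. A set $M\subseteq J$ is *tight* if $M=R\cap J$ for some root $R$. Let

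$$Y=\{y\in\mathbb R^J:y(M)=0\text{ for every tight }M\}.$$

The sets $S\setminus\{j\}$, $j\in S$, are roots and span $\mathbb R^S$. Hence the roots span a space of dimension $n-\dim Y$. They lie on a hyperplane that misses the origin, so

$$\text{the face defined by (3) has dimension }n-1-\dim Y.\tag{5}$$

The next lemma drives all our algorithms. The estimate in its proof is the one familiar from superadditive lifting [4,17]; here we apply it to tight sets.

**Lemma 3.2.** *Let $M$ be tight, and let $Q\subseteq M$ with $c(Q)$ an integer. Then $Q$ or $M\setminus Q$ is tight. Consequently $y(Q)=0$ for every $y\in Y$.*

**Proof.** Let $\mu_i$ be the total weight of the $i$ heaviest items of $S$, and let $\lambda=a(S)-a_0$. By minimality, every item of $S$ weighs at least $\lambda$. A set $X\subseteq J$ with $c(X)=h\in\{0,\dots,s-1\}$ is tight exactly when it stays feasible after adding the $s-1-h$ lightest items of $S$. This condition reads $a(X)\le\mu_{h+1}-\lambda$.

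Put $h_1=c(Q)$ and $h_2=c(M\setminus Q)$. If neither part is tight, then

$$a(M)>\mu_{h_1+1}+\mu_{h_2+1}-2\lambda\ge\mu_{h_1+1}+\mu_{h_2}-\lambda\ge\mu_{h_1+h_2+1}-\lambda,$$

which contradicts the tightness of $M$. The last assertion follows from $y(Q)+y(M\setminus Q)=y(M)=0$. □

Partition $J$ into three sets: the *integer items* $I$, with $c_j\in\mathbb Z$; the *half items* $H$, with $c_j\in\mathbb Z+\frac12$; and the items $E$ with exceptional coefficients. Let

$$W=\{v\in\{0,\dots,t\}:v\equiv q/2\pmod q,\ f_E(v)<\infty\}.$$

The sets $E$ and $W$ are empty in the half-integral case. We carry them along for use in Section 4.

Our graph has as vertex set the disjoint union of $H$ and $W$. A root $R$ *touches* the half items it contains, and it touches $v\in W$ if $p(R\cap E)=v$. Since $p(R)\equiv0\pmod q$, the number $p(R\cap E)$ is congruent to $0$ or $q/2$, and $R$ touches an even number of vertices. At most one of them lies in $W$. Let $G$ be the graph in which two vertices are adjacent if some root touches both. An isolated vertex counts as a bipartite component.

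The following criterion resembles that of Balas and Ng [5] for set covering facets with coefficients in $\{0,1,2\}$.

**Lemma 3.3.** *Suppose that $E=\emptyset$. Then $\dim Y$ is the number of integer items lying in no root plus the number of bipartite components of $G$. In particular, (3) is a facet exactly when both numbers are zero.*

**Proof.** By Lemma 3.2, every $y\in Y$ satisfies $y_j=0$ for each integer item in a root, and $y_i+y_j=0$ for each edge $ij$. Conversely, these equations give $y(R\cap J)=0$ for every root $R$, by pairing off its half items. The edge equations have one free parameter on each bipartite component and none on any other component. □

The graph $G$ may have quadratically many edges, and a root may touch many vertices. We first remove the second difficulty. Let $G'$ be the subgraph of $G$ obtained by using only roots that touch at most four vertices. By parity, these are the roots with at most four half items.

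Let $Z$ be the set of half items in nonbipartite components of $G'$. Call a vertex $u$ in a bipartite component of $G'$ *marked* if some root touches $u$, contains an item of $Z$, and has all its half items other than $u$ in $Z$.

**Lemma 3.4.** *The bipartite components of $G$ are exactly the bipartite components of $G'$ that have no marked vertex.*

**Proof.** A marked vertex is adjacent in $G$ to an item of $Z$. Thus a component of $G'$ that is nonbipartite or has a marked vertex lies in a nonbipartite component of $G$.

Let $C$ be a bipartite component of $G'$ with no marked vertex, and let $u\in C$. Suppose that some root touches $u$ and at least four vertices in all. Choose such a root $R$ touching as few vertices as possible. It cannot touch exactly four, since these would form a clique in $C$. So it touches at least six, and it contains at least four half items other than $u$.

Let $Q$ be any pair of these items. By the choice of $R$, the set $(R\cap J)\setminus Q$ is not tight. By Lemma 3.2, $Q$ is tight, and hence is an edge of $G'$. The half items of $R$ other than $u$ therefore form a clique of $G'$ and belong to $Z$. So $u$ is marked, a contradiction.

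Every root touching a vertex of $C$ thus touches exactly two vertices. Hence $G$ and $G'$ have the same edges at $C$. □

**Lemma 3.5.** *The following can be found deterministically in $\tilde O(n+s^\tau)$ time: the integer items that lie in a root, and the bipartite components of $G$ together with their bipartitions.*

**Proof.** *Integer items.* The singleton $\{j\}\subseteq I$ is tight exactly when $a_j+f_S(t-p_j)\le a_0$. Let $I_0$ be the set of integer items that fail this test. By Lemma 3.2, deleting an item of $I_0$ from a tight set leaves a tight set. So $j\in I_0$ lies in a root exactly when it lies in a root with no other item of $I_0$, that is, when

$$a_j+f_{N\setminus I_0}(t-p_j)\le a_0.$$

*Neighbor queries.* Given a set $U$ of vertices, we show how to report, for all vertices at once, a $G'$-neighbor in $U$ whenever one exists.

We use color-coding [3]. Any four distinct items are distinguished by three bit positions of their indices. Each choice of three positions and of a map $\{0,1\}^3\to\{1,2,3,4\}$ defines a coloring of $H$. Among these $O(\log^3n)$ colorings, any set of at most four items receives distinct colors at least once.

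Fix a coloring. A root with at most one half item of each color consists of a subset of $S\cup I$ and one choice in each of five *slots*. Slot $r\le4$ offers an item of color $r$, or nothing. Slot 5 offers each profit $v$ at weight $f_E(v)$, and this choice represents the vertex $v$ when $v\in W$.

Fix two different slots $r$ and $r'$, and restrict slot $r'$ to choices that are vertices of $U$. For each slot other than $r$, form the sequence giving the least weight of a choice of each profit. Convolve these four sequences with $f_{S\cup I}$, and call the result $w$. Consider a vertex of slot $r$ with profit $p$ and weight $\omega$. It shares such a root with a vertex of $U$ in slot $r'$ exactly when $\omega+w(t-p)\le a_0$.

To identify that neighbor, number the vertices $1,\dots,m$. Repeat the computation with all weights multiplied by $m+1$, and with each vertex's number added to its weight in slot $r'$. The new value at $t-p$, minus $(m+1)w(t-p)$, is the number of a neighbor. Running over all colorings and pairs of slots answers the query with $O(\log^3n)$ convolutions of length $O(t)$.

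*Components of $G'$.* Form the double cover of $G'$. It has vertices $(u,0)$ and $(u,1)$, with $(u,0)$ adjacent to $(u',1)$ when $uu'$ is an edge. A neighbor query in the double cover amounts to two queries in $G'$.

We find its components by Borůvka's merging method. Start with singleton blocks. In each round, label the blocks by $O(\log n)$-bit numbers. For each bit position and each bit value, query the union of the blocks whose labels have that value there. Every vertex with a neighbor outside its block is given such a neighbor by some query. Merging along the reported edges at least halves the number of blocks that are not yet components, so $O(\log n)$ rounds suffice.

The component of $u$ in $G'$ is bipartite exactly when $(u,0)$ and $(u,1)$ lie in different components of the double cover. In that case those components give the bipartition.

*Marks.* Let $g$ be $f_Z$ with its value at $0$ replaced by $\infty$. Among the vertices of bipartite components, a half item $j$ is marked exactly when

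$$a_j+(f_{S\cup I\cup E}\oplus g)(t-p_j)\le a_0,$$

and $v\in W$ is marked exactly when

$$f_E(v)+(f_{S\cup I}\oplus g)(t-v)\le a_0.$$

Lemma 3.4 now gives the bipartite components of $G$. Altogether we have used $O(1)$ tables from Lemma 2.1, $O(\log^5n)$ convolutions of length $O(s)$, and $\tilde O(n)$ further operations. □

**Theorem 3.6.** *The following problems can be solved deterministically in $\tilde O(n^\tau)$ time, and hence in $O(n^{2-\varepsilon})$ time for an absolute constant $\varepsilon>0$:*

- *$V(q)$, for every fixed $q$;*
- *$F(1)$ and $F(2)$;*
- *finding the dimension of the face defined by an inequality in $\mathrm{VL}_2$.*

*If the cover $S$ is given, the corresponding problems take $\tilde O(n+s^\tau)$ time.*

**Proof.** Find a cover by Lemma 3.1, and test (4) by Lemma 2.1. If $q\le2$, then $E=\emptyset$, and Lemmas 3.3 and 3.5 give $\dim Y$. The dimension of the face follows from (5). When $S$ is given, membership in $L_q(S)$ is checked directly in $\tilde O(n)$ time. □

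## 4. Recognizing lifted facets with larger denominators

We now allow exceptional coefficients. Renumber the items so that $E=\{1,\dots,k\}$, with $k\ge1$. Our aim is to reduce the computation of $\dim Y$ to a sparse linear system in $k$ unknowns.

For $0\le i\le k$ and $0\le v\le t$, put

$$\alpha_i(v)=f_{\{1,\dots,i\}}(v),\qquad\beta_i(v)=f_{N\setminus\{1,\dots,i\}}(t-v).$$

Given $f_{N\setminus E}$, the usual recursions yield these numbers in $O(kt)$ time. The *state* $(i,v)$ is *live* if $\alpha_i(v)+\beta_i(v)\le a_0$. For $\xi\in\{0,1\}$, the *arc* from $(i-1,v)$ to $(i,v+\xi p_i)$ is *live* if

$$\alpha_{i-1}(v)+\xi a_i+\beta_i(v+\xi p_i)\le a_0.$$

Both ends of a live arc are live.

When $\alpha_i(v)$ is finite, let $A_i(v)$ be the optimal set produced by the recursion. It arises from the set of a preceding state, with or without item $i$. We store only a small subset $K_i(v)\subseteq A_i(v)$, starting from $K_0(0)=\emptyset$. Take the stored set of the preceding state, and add $i$ if the recursion does. If the result has $q$ items, delete a nonempty subset whose profit is divisible by $q$; one exists by the pigeonhole principle. This takes constant time per state and ensures that

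$$|K_i(v)|<q,\qquad c\bigl(A_i(v)\setminus K_i(v)\bigr)\in\mathbb Z.$$

For $y\in\mathbb R^J$ and a vertex $v\in W$, write $y_v=y(K_k(v))$.

**Lemma 4.1.** *A vector $y$ belongs to $Y$ if and only if*

(a) *$y_j=0$ for every integer item $j$ in a root;*

(b) *$y_u+y_{u'}=0$ for every edge $uu'$ of $G$;*

(c) *$y(K_{i-1}(v))+\xi y_i=y(K_i(v+\xi p_i))$ for every live arc;*

(d) *$y(K_k(v))=0$ for every live state $(k,v)$ with $v$ divisible by $q$.*

**Proof.** Let $y\in Y$. If $(i,v)$ is live, then $A_i(v)$ is contained in a root, so Lemma 3.2 gives $y(K_i(v))=y(A_i(v))$. The same lemma gives (a), (d), and (b) for an edge between half items.

If a root touches $v\in W$ and $j\in H$, replacing its part in $E$ by $A_k(v)$ gives another root. Lemma 3.2 with $Q=A_k(v)\cup\{j\}$ then gives (b) for this edge.

For (c), put $v'=v+\xi p_i$, and let $C$ be a set attaining $\beta_i(v')$. The set $A_{i-1}(v)\cup C$, with $i$ added if $\xi=1$, is a root. So is $A_i(v')\cup C$. Subtracting their equations gives (c).

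Conversely, assume (a)–(d), and let $R$ be a root. The set $R\cap E$ defines a path of live arcs from $(0,0)$ to $(k,v)$, where $v=p(R\cap E)$. Summing (c) along it gives $y(R\cap E)=y(K_k(v))$. This is zero if $q$ divides $v$, and is $y_v$ otherwise. By (a), $y(R\cap J)$ is therefore the sum of $y_u$ over the vertices touched by $R$. These are pairwise adjacent and even in number, so the sum vanishes by (b). □

The next lemma combines Clarkson's sampling idea [12] with Wiedemann's method [22]. A bound of the same form for solving sparse rectangular systems appears in [16]. We use the following result of Kaltofen and Saunders [19]. For a matrix with $\tilde O(k)$ rows, columns and nonzero entries, over a prime field of sufficiently large size polynomial in $n$, the rank and a uniformly random null vector can be found in $\tilde O(k^2)$ operations, with polynomially small failure probability.

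**Lemma 4.2.** *Consider an integer matrix with $m\le n^{O(1)}$ rows, $k\le n$ columns, bounded entries, and $O(1)$ nonzero entries per row. Its rank over $\mathbb Q$ can be found in $\tilde O(m+k^2)$ time, with error probability at most $1/n$.*

**Proof.** By Hadamard's inequality, a nonzero minor has $O(k)$ prime divisors. Reduction modulo a random prime $\pi$ of order $n^C$, for a large constant $C$, therefore preserves the rank with high probability. We work modulo $\pi$.

Maintain a list $B$ of rows, initially empty. In each round, draw a random null vector of $B$ and collect the rows not orthogonal to it. With probability at least $1-m/\pi$, these are exactly the rows outside the span of $B$. If there are any, add to $B$ a sample of $2k$ of them, drawn independently and uniformly.

In a sequence of such draws, the probability that the $i$th draw raises the rank is nonincreasing in $i$, and these probabilities sum to at most $k$. For $i=2k+1$ the probability is thus below $1/2$. Hence each round at least halves the expected number of rows outside the span. After $O(\log n)$ rounds, $B$ spans all rows with high probability. It has $\tilde O(k)$ rows throughout, so [19] applies in each round and to the final rank computation. □

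**Theorem 4.3.** *Fix $q$. Problem $F(q)$ can be solved by a randomized algorithm with error probability at most $1/n$. On an inequality in $\mathrm{VL}_q(S)$ with $k$ exceptional coefficients, the algorithm takes $\tilde O(n^\tau+kn)$ time and returns the dimension of the face. The cover $S$ need not be given. Inequalities outside $\mathrm{VL}_q$ are rejected in $\tilde O(n^\tau)$ time.*

**Proof.** Apply Lemma 3.1, test (4), and apply Lemma 3.5. If there are no exceptional coefficients, use Lemma 3.3. Otherwise we solve the system of Lemma 4.1.

In each bipartite component of $G$, choose a representative $u^*$, taking it in $W$ if possible. Condition (b) says that $y_u=\pm y_{u^*}$ on such a component, with the sign given by the bipartition, and that $y_u=0$ on all other components.

Each integer item in no root contributes one free parameter. So does each bipartite component contained in $H$. All remaining coordinates in $I\cup H$ are zero or are determined by the coordinates in $E$.

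The coordinates in $E$ are constrained by (c), (d), and the equations just described for the vertices of $W$. These are $O(kt)$ equations in $k$ unknowns, each with at most $2q$ terms. Lemma 4.2 finds their rank in $\tilde O(kt+k^2)=\tilde O(kn)$ time. This determines $\dim Y$, and (5) applies. □

## 5. The limits of subquadratic recognition

Theorem 4.3 is truly subquadratic when $k\le n^{1-\delta}$ for a fixed $\delta>0$. In this section we show that some fast convolution algorithm is necessary even for $q=1$, and that unrestricted $k$ brings in a second problem. Both reductions use one family of knapsacks.

Let $s\ge2$ and $\lambda\ge1$ be integers. For each $j\in J$, take integers $1\le u_j\le s-1$ and $\delta_j\ge0$, and a rational $z_j\in[0,1)$. Put $\Delta=\lambda+\delta(J)+1$. Let $S$ consist of $s$ items of weight $\Delta$, and set

$$a_0=s\Delta-\lambda,\qquad a_j=\Delta u_j-\delta_j,\qquad c_j=u_j-z_j\quad(j\in J).$$

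Then $0<a_j\le a_0$, and $S$ is a minimal cover. Call $M\subseteq J$ *critical* if $u(M)\le s$ and $\delta(M)\ge\lambda$.

**Lemma 5.1.** *For this knapsack, (3) is valid if and only if $z(M)\ge1$ for every critical $M$. In that case the tight sets are the critical sets with $z(M)=1$ and the sets with $z(M)=0$ and $u(M)\le s-1$.*

**Proof.** Add $i$ items of $S$ to $M$, and put $w=u(M)+i$. The resulting set has weight $\Delta w-\delta(M)$. It is feasible exactly when $w\le s-1$, or when $w=s$ and $\delta(M)\ge\lambda$. The left side of (3) equals $w-z(M)$. Both assertions follow. □

**Theorem 5.2.** *The decision version of the 0-1 knapsack problem, with $m$ items and capacity $s$, reduces in $O(m+s)$ time to the complement of $V(1)$, and also to that of $F(1)$, with $n\le m+s$.*

**Proof.** Let $u_j$ be the sizes, $\delta_j$ the values, and $\lambda$ the target value. After checking single items, we may discard those of size at least $s$. Take $z=0$. By Lemma 5.1, (3) is valid exactly when the target cannot be reached. In that case every singleton in $J$ is tight, so (3) is a facet. □

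By [15], a truly subquadratic algorithm for this knapsack problem gives one for the convolution of polynomially bounded integers. Any truly subquadratic solution of the problems of Hartvigsen and Zemel therefore entails one for that convolution problem.

For the second reduction, we first lay out a linear system on a grid.

**Lemma 5.3.** *Fix $q\ge3$. Consider a $\{0,\pm1\}$ matrix with $m\ge2$ nonzero entries, no zero column, and a null space of dimension $\nu$ over $\mathbb Q$. Let $d=\lceil\sqrt{\log_2m}\,\rceil$. In time $m2^{O(d)}$ one can construct a linear system whose solution space has dimension $\nu$ and which has the following form.*

*The unknowns are indexed by nodes $(g,\ell)$, with $g\in\Gamma=\{1,\dots,r\}^d$ and $0\le\ell\le h$. Here $r=2^{O(d)}$, $r^d\le m2^{O(d)}$, and $h=O(dr)$ is even. Each equation $e$ says that the unknowns in a set $M_e$ sum to zero, and $M_e$ is of one of two types:*

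(i) *$\{(g,\ell),(g',\ell+1)\}$, where $g$ and $g'$ are equal or adjacent in the grid; in this case $\{(g',\ell),(g,\ell+1)\}$ also gives an equation;*

(ii) *$q$ nodes of layer $h$, consecutive on a line parallel to the first axis.*

**Proof.** First rewrite the matrix equations so that each says that $q$ variables, with repetitions allowed, sum to zero. Introduce a variable $o$ with $qo=0$. Padding with $o$ lets us express any vanishing sum of at most three variables. Negatives and partial sums then express the original rows. This uses $O(m)$ equations, and the new variables are uniquely determined by the old ones.

Let $r$ be the least multiple of $q$ for which $r^d$ is at least the number of occurrences of variables. Add copies of $qo=0$ until there are exactly $r^d$ occurrences. The stated bounds on $r$ follow.

Place the occurrences on $\Gamma$ in two ways. In the first, the occurrences of each variable are consecutive along a Hamiltonian path of the grid. In the second, those of each equation are consecutive on a line parallel to the first axis.

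The first placement can be turned into the second in $O(dr)$ steps, each of which swaps the ends of a matching of grid edges [2]. Indeed, bipartite edge coloring factors any permutation of $\Gamma$ into one within the lines parallel to the first axis, one within the slices orthogonal to it, and another within the lines. Recursion on the slices gives $2d-1$ permutations within lines. Each takes $r$ steps of odd-even transposition sorting. With near-linear edge coloring [13], all this takes time $m2^{O(d)}$.

Number the steps $1,\dots,h-1$, adding an empty step if needed to make $h$ even. Impose equations of type (i) as follows:

- Between layers $0$ and $1$, use all pairs $g=g'$, and all path edges that join occurrences of the same variable.
- Between layers $\ell$ and $\ell+1$, for $\ell\ge1$, use the matching of step $\ell$, and the pairs $g=g'$ at unmatched points.

The first group forces all occurrences of a variable to agree in layer $0$. The remaining equations carry these values to the second placement, changing sign at each layer. As $h$ is even, layer $h$ holds the original values. Impose the $q$-term equations there. The solutions correspond linearly and bijectively to the null vectors of the matrix. □

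We now encode this system in a knapsack. A strictly convex function rules out unwanted sums, as in Behrend's construction [7].

**Theorem 5.4.** *Fix $q\ge3$. Given a matrix as in Lemma 5.3, one can construct in time $m2^{O(\sqrt{\log m})}$ a knapsack with $n\le m2^{O(\sqrt{\log m})}$ and $a_0\le n^{O(1)}$, a minimal cover $S$, and an inequality in $\mathrm{VL}_q(S)$ whose face has dimension $n-1-\nu$.*

*Consequently, an $O(n^{2-\delta})$ algorithm for $F(q)$, with $0<\delta\le1$, would test the singularity of $\{0,\pm1\}$ matrices with $m$ nonzero entries in time $m^{2-\delta+o(1)}$.*

**Proof.** Take the system of Lemma 5.3. For a node $x=(g,\ell)$, define

$$\varphi(x)=g_1^2+q^3(g_2^2+\dots+g_d^2+\ell^2)>0.$$

We claim the following.

$(*)$ If a set $M$ of nodes has the same cardinality and coordinate sums as $M_e$, and $\varphi(M)\le\varphi(M_e)$, then $M$ is the node set of an equation.

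Suppose that $e$ has type (i). Two integers with a given sum have the least sum of squares exactly when they differ by at most one. The set $M_e$ attains this minimum in every coordinate, so $M$ must take the same two values as $M_e$ in each coordinate. Thus $M$ is one of the two sets in (i).

Suppose that $e$ has type (ii), and let $\bar x$ be the common mean of the two sets. Then

$$\varphi(M)=q\varphi(\bar x)+\sum_{x\in M}\varphi(x-\bar x).$$

For $M_e$, the last sum is less than $q^3$. All coordinates of $\bar x$ other than the first are integers, and a node differing from $\bar x$ in one of them would contribute at least $q^3$. So $M$ lies on the same line as $M_e$. Among sets of $q$ distinct integers with the same sum as a consecutive block, that block is the unique minimizer of the sum of squares. Hence $M=M_e$, and $(*)$ is proved.

Let $J$ have one item for each node $x$ and one *selector* item for each equation $e$. Put

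$$B=qr+1,\quad U=(qh+1)B^d,\quad s=2(q+1)U,\quad\Omega=1+\max_e\varphi(M_e),\quad\lambda=\Omega s.$$

For a node $x=(g,\ell)$, set

$$u_x=U+\ell B^d+\sum_{i=1}^dg_iB^{i-1},\qquad\delta_x=\Omega u_x-\varphi(x).$$

Let $z_x=1/q$ if $\ell$ is even, and $z_x=1-1/q$ if $\ell$ is odd. For a selector, set

$$u_e=s-u(M_e),\qquad\delta_e=\Omega u_e+\varphi(M_e),\qquad z_e=0.$$

Every node occurs in an equation, so $\delta_x\ge0$. Also $z(M_e)=1$ for both types of equation.

The numbers $u_x$ are written in a mixed radix, and adding at most $q$ of them causes no carry. Thus $u(M_e)<(q+1)U$. If a set $M$ of nodes has $u(M)=u(M_e)$, it follows that $|M|\le q$, and then that $M$ has the same cardinality and coordinate sums as $M_e$.

Consider a critical set. It has at most one selector, because each $u_e>s/2$. It has at least one, because a set of nodes with $u(M)\le s$ has $\delta(M)<\Omega s$. So it has the form $\{e\}\cup M$, where $M$ is a set of nodes, and

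$$u_e+u(M)\le s,\qquad\Omega\bigl(u_e+u(M)\bigr)+\varphi(M_e)-\varphi(M)\ge\Omega s.$$

As $\varphi(M_e)<\Omega$, this forces $u(M)=u(M_e)$ and $\varphi(M)\le\varphi(M_e)$. By $(*)$, $M$ is the node set of an equation. Conversely, every set $\{e\}\cup M_e$ is critical.

All critical sets therefore have $z$-value $1$, and (3) is valid by Lemma 5.1. The other nonempty tight sets are the single selectors. Hence $y\in Y$ exactly when $y$ vanishes on the selectors and solves the system of Lemma 5.3. So $\dim Y=\nu$, and (5) gives the dimension of the face.

Finally, $s$ and $|J|$ are at most $m2^{O(d)}$, all weights are polynomial in $n$, and every $c_j$ is a multiple of $1/q$. The inequality is a facet exactly when $\nu=0$, which gives the last assertion. □

We know of no singularity test for general sparse matrices whose exponent is below the value 2 attained by Wiedemann's method [22]. Theorem 5.4 is thus a conditional barrier, not an unconditional lower bound. It holds even when the cover is given and validity is promised. Unless that barrier falls, $q=1$ and $q=2$ are exactly the denominators for which $F(q)$ can be solved in truly subquadratic time on all instances.
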